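\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}

\title{Communication complexity of equilibrium play in continuous-type subnetwork zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
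\maketitle

\begin{abstract}
We study how much the agents of a subnetwork zero-sum Bayesian game must communicate in order to \emph{play} an $\epsilon$-Bayesian Nash equilibrium, that is, to agree on the action for the type that has been drawn. We assume a public prior, shared randomness, and costs that are $L$-Lipschitz in the actions and $\mu$-strongly convex in the own action ($\mu\ge0$), on action sets of diameter at most $D$. The type spaces are arbitrary standard Borel spaces, and the costs need only be measurable in the types. Let $H=\min\{LD/\epsilon,\,L/\sqrt{\mu\epsilon}\}$, and let $\Lambda-1$ bound the $\chi^2$-divergence of the prior from the product of its marginals. For bounded action dimensions and network parameters, we prove that the worst-case number $T$ of one-bit rounds satisfies
\[
\log T=\Theta\big(\log H+\min\{\log\Lambda,\,H\}\big).
\]
For independent types, $T$ is $H^2$ up to logarithmic factors. For unrestricted priors, $T=2^{\Theta(H)}$. Thus the cost is governed by the dependence between the types, and their dimension does not enter. Our algorithms run over time-varying digraphs. Our lower bounds hold for all protocols, already with scalar actions and two agents per subnetwork.

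\medskip
\noindent\textbf{Keywords}: Bayesian game, subnetwork zero-sum game, distributed algorithm, communication complexity, correlated types
\end{abstract}

\section{Introduction}\label{sec_intro}

In a subnetwork zero-sum game, two groups of agents compete, and the cost of each group is spread among its members. Distributed algorithms for such games are well developed under complete information \cite{GC13,Lou16}. In the Bayesian version \cite{Har67}, each group also observes a private type. A strategy is then a function of the type, and with continuous types it cannot be sent through a digital link.

The usual response is to approximate strategies in a finite-dimensional space, by polynomials \cite{GXZ} or on a grid \cite{HZ}. Zhang, Chen and Hong \cite{ZCH} brought this approach to subnetwork zero-sum games; see also \cite{ZCQ}. They consider scalar types and strongly convex costs that are Lipschitz in the types. They bound the squared distance to the Bayesian Nash equilibrium (BNE) by a multiple of the mesh, and they sparsify the resulting tables before transmission. They point to a trade-off between accuracy and communication, but do not determine it. With $d$-dimensional types, a grid of mesh $\epsilon$ has about $\epsilon^{-d}$ cells, so the trade-off appears to worsen quickly.

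In that model, however, every agent knows the type of its own subnetwork, and only the action at this type is ever used. Computing just the required part of a large solution has been fruitful elsewhere. Zhang and Jaillet \cite{ZJ} solve multistage stochastic programs and saddle problems, in which all decisions share one filtration, with $e^{O(1/\epsilon^2)}$ gradient calls per stage. Cetin, Chen and Goldberg \cite{CCG} obtain $\exp(\poly(1/\epsilon))$ bounds for online packing. For local computation of bipartite matchings in graphs of degree $\Delta$, there are a $\Delta^{\Omega(1/\epsilon)}$ lower bound for large $\Delta$ \cite{BRR} and a $\Delta^{O(1/\epsilon)}$ upper bound \cite{CR26}. That lower bound counts queries to a hidden graph. In a subnetwork game the information structure is public, and a message may be any function of an agent's entire cost, as in \cite{TL87}. To our knowledge, the complexity of equilibrium play in this setting was not known.

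We determine it up to polynomial factors for every degree of dependence between the types, and up to logarithmic factors for independent types. Throughout, the prior is public, the agents share randomness, and the costs are Lipschitz in the actions and convex in the own action. With $H$ and $\Lambda$ as in the abstract, and with bounded action dimensions and network parameters, the contributions are the following.

(1) We give an algorithm that plays an $\epsilon$-BNE after $\widetilde O(\Lambda H^2)$ one-bit rounds. Under the assumptions of \cite{ZCH} on the game, $\Lambda$ is finite and this is $\widetilde O(1/\epsilon)$. The bound holds for types of any dimension and needs no continuity in the types. We also show that $\Omega(H^2)$ rounds can be necessary for independent types.

(2) We give a second algorithm that takes $2^{O(H)}$ rounds for \emph{every} prior, with or without a density. This is $2^{O(1/\epsilon)}$ for convex costs and $2^{O(1/\sqrt\epsilon)}$ for strongly convex costs, which may be nonsmooth.

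(3) We prove that every protocol needs $\min\{\Lambda,2^H\}^{\Omega(1)}$ rounds in the worst case, so no compression scheme removes the exponential in (2). As a by-product, $2^{\Theta(1/\epsilon)}$ payoff queries are necessary and sufficient to approximate the value of a $2\times2$ zero-sum Bayesian game with bounded payoffs, in the worst case over known priors.

Section~\ref{sec_pre} collects the tools that we cite, and Section~\ref{sec_pf} sets up the problem. Section~\ref{sec_main} outlines the algorithms and states the main results. Section~\ref{sec_alg} develops the algorithms, and Section~\ref{sec_hard} constructs the hard games. Section~\ref{sec_ana} proves the main results, and Section~\ref{sec_con} concludes. The longer proofs of lemmas are in the appendices.

\section{Preliminaries}\label{sec_pre}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\poly$ denotes an absolute polynomial. For $l\in\{1,2\}$, the subscript $-l$ stands for $3-l$. In formulas with a general $l$, we list the argument of side $l$ first.

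\subsection{Convex analysis}
A function $\varphi$ on a convex set is $\mu$-strongly convex if $\varphi-\frac\mu2\|\cdot\|^2$ is convex. We allow $\mu=0$.

\begin{lemma}[{\cite[Section 4.3]{GLS}}]\label{lem_solver}
Let $\X\subset\R^m$ be a known compact convex set, let $\varphi:\X\to[-V,V]$ be convex and continuous, and let $0<\tau\le1/2$. A deterministic method finds $x\in\X$ with $\varphi(x)\le\min\varphi+\tau V$ from $\poly(m,\log\frac1\tau)$ evaluations of $\varphi$, each with error at most $V2^{-\poly(m,\log(1/\tau))}$.
\end{lemma}

This is the reduction of weak optimization to weak membership, applied to $\{(x,y):x\in\X,\ \varphi(x)/V\le y\le3\}$ after $\X$ is put in John position in its affine hull. The next inequality follows from the 2-smoothness of $\ell_p$ with $p=\max\{2,\ln J\}$.

\begin{lemma}[\cite{Pin94}]\label{lem_mart}
Martingale differences $\xi_k\in\R^J$ satisfy $\E\|\sum_k\xi_k\|_\infty^2\le C\ln(J+2)\sum_k\E\|\xi_k\|_\infty^2$.
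\end{lemma}

\subsection{Bayesian game}
The type spaces $\Theta_1,\Theta_2$ are standard Borel spaces. The pair $\theta=(\theta_1,\theta_2)$ has law $P$, called the prior, with marginals $P_1,P_2$. If $P$ has a density $w$ with respect to $P_1\otimes P_2$, put
\[
\Lambda(P)=\int w^2\,d(P_1\otimes P_2).
\]
Otherwise put $\Lambda(P)=\infty$. Then $\Lambda(P)\ge1$, with equality exactly for independent types. A strategy of side $l$ is a Borel map $\sigma_l$ from $\Theta_l$ to the action set $\X_l\subset\R^{m_l}$. We write $m=m_1+m_2$.

\subsection{Graph theory and communication}
A sequence of digraphs on $\bar n$ labelled nodes is $\mathcal R$-jointly strongly connected if the union of any $\mathcal R$ consecutive digraphs is strongly connected. One node can then deliver a bit to all others in $\bar n\mathcal R$ rounds. Every node forwards 1 once it has seen a 1, and each window of $\mathcal R$ rounds informs a new node. Hence a \emph{broadcast step}, in which every node delivers one bit to all nodes, takes at most $\bar n^2\mathcal R$ rounds.

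For the lower bounds we use two-party protocols between Alice and Bob. A deterministic protocol with $T$ bits, followed by a one-bit answer, partitions the inputs into at most $2^{T+1}$ \emph{rectangles} $A\times B$, on each of which the answer is constant.

\begin{lemma}[\cite{CR12}]\label{lem_ghd}
Let Alice and Bob hold $a,b\in\{\pm1\}^N$, which agree in a fraction $q$ of the coordinates. Distinguishing $q\ge\frac12+N^{-1/2}$ from $q\le\frac12-N^{-1/2}$ with error probability at most $1/3$ requires $\Omega(N)$ bits, even with shared randomness.
\end{lemma}

\section{Equilibrium play in subnetwork zero-sum games}\label{sec_pf}

\subsection{Problem formulation}
We use the game of \cite{ZCH}. Subnetwork $\Xi_l$ has agents $v_l^1,\dots,v_l^{n_l}$, and $\bar n=\max\{n_1,n_2\}$. Agent $v_l^i$ holds a bounded Borel cost $f_{l,i}(x_1,x_2,\theta_1,\theta_2)$. The averages $f_l=\frac1{n_l}\sum_if_{l,i}$ satisfy $f_1+f_2=0$.

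\begin{assumption}\label{ass}
For $l\in\{1,2\}$,
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item $\X_l$ is nonempty, compact and convex, with diameter at most $D$;
\item each $f_{l,i}$ is convex in $x_l$ and $L$-Lipschitz in each of $x_1$ and $x_2$;
\item $f_l$ is $\mu$-strongly convex in $x_l$, where $\mu\ge0$;
\item the communication digraphs of $\Xi_l$ are $\mathcal R$-jointly strongly connected.
\end{enumerate}
\end{assumption}

Assumption 1 of \cite{ZCH} implies these conditions. It also implies $\Lambda(P)<\infty$, since it provides a continuous density with positive marginals on a compact rectangle.

Define $\Phi(\sigma_1,\sigma_2)=\E f_1(\sigma_1(\theta_1),\sigma_2(\theta_2),\theta)$ and
\[
\Gap(\sigma_1,\sigma_2)=\sup_{u_2}\Phi(\sigma_1,u_2)-\inf_{u_1}\Phi(u_1,\sigma_2),
\]
where $u_1,u_2$ range over strategies. A pair is an $\epsilon$-BNE if neither side can lower its expected cost by more than $\epsilon$. A pair with gap at most $\epsilon$ is an $\epsilon$-BNE, and an $\epsilon$-BNE has gap at most $2\epsilon$. The strategy sets are weakly compact in $L^2$, so the minimax theorem gives a BNE $\sigma^*$ and a value $\val=\Phi(\sigma^*)$. Strong convexity gives $\frac\mu2\|\sigma-\sigma^*\|^2\le\Gap(\sigma)$, so the gap also controls the error studied in \cite{ZCH}.

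All agents know $P$, the action sets, the parameters above, and a random seed $\omega$ that is independent of the types. Agent $v_l^i$ also knows its label, $f_{l,i}$ and $\theta_l$. Each link carries one bit per round, and links between the subnetworks are allowed. Local computation, including sampling from the marginal and conditional laws of $P$, is free.

\begin{definition}\label{def_prot}
In a protocol with $T$ rounds, the agents of $\Xi_l$ end with a common action $\sigma_l^\omega(\theta_l)\in\X_l$, which must not depend on $\theta_{-l}$. It is an \emph{$\epsilon$-protocol} if $\E_\omega\Gap(\sigma_1^\omega,\sigma_2^\omega)\le\epsilon$ whenever Assumption~\ref{ass} holds.
\end{definition}

The gap is taken before the expectation, so the guarantee holds even against a deviator who knows the seed.

\begin{problem}
Find the least number of rounds of an $\epsilon$-protocol, in the worst case over all type spaces and all priors with $\Lambda(P)\le\Lambda$, where $\Lambda\in[1,\infty]$.
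\end{problem}

\subsection{Challenges in playing a BNE}
Although only one action is required, it depends on the rival's actions at all types that are considered possible. Those actions depend in turn on the rival's beliefs, and so on. Without continuity in the types, nearby types cannot be merged. If the types are strongly dependent, a sample from $P_{-l}$ is also of little use, because it misses the types on which a given belief is concentrated. For a lower bound the difficulty is the opposite one. An agent can summarize its cost over all types in one message, so hardness for queries does not by itself give hardness for communication.

\section{Outline of the algorithms and main results}\label{sec_main}

In both algorithms, each subnetwork simulates both sides at types drawn from the seed. It can do so because it evaluates the rival's cost as the negative of its own. The first algorithm plays fictitious play against sampled types. The second runs $O(H)$ steps of progressive hedging on whole strategies, but evaluates the iterates only where they are needed. No strategy is ever transmitted. Put
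\[
H=\min\Big\{\frac{LD}{\epsilon},\ \frac{L}{\sqrt{\mu\epsilon}}\Big\},
\]
where the second term is infinite if $\mu=0$. The following results are proved in Section~\ref{sec_ana}.

\begin{theorem}[Upper bound]\label{thm_up}
Let $H\ge2$ and $\Lambda(P)\le\Lambda\le\infty$. There is an $\epsilon$-protocol that sends no message between the subnetworks and takes at most
\[
\bar n^2\mathcal R\,m^C\min\big\{\Lambda H^2\log^C(\Lambda H),\ 2^{CH}\big\}
\]
rounds.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm_low}
There are absolute constants $c,H_0>0$ with the following property. Let $L,D,\mu,\epsilon$ satisfy $H\ge H_0$, and let $\Lambda\in[1,\infty]$. Take $n_1=n_2=2$, and link all four agents in every round. There are intervals $\X_1=\X_2\subset\R$ of length at most $D$, and a prior on $[0,1]^2$ with uniform marginals, bounded density and $\Lambda(P)\le\Lambda$, for which every $\epsilon$-protocol takes at least
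\[
c\max\big\{H^2,\ \min\{\Lambda,2^H\}^c\big\}
\]
rounds.
\end{theorem}

When $m$, $\bar n$ and $\mathcal R$ are bounded by constants and $H$ is large, the two theorems give the formula in the abstract. Table~\ref{tab} shows the two extreme cases.

\begin{table}[h]
\centering
\caption{Worst-case number of rounds as $\epsilon\to0$, with the other parameters fixed.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
& convex costs ($\mu=0$) & strongly convex costs ($\mu>0$)\\\hline
fixed finite $\Lambda$ & $\widetilde\Theta(1/\epsilon^2)$ & $\widetilde\Theta(1/\epsilon)$\\\hline
all priors & $2^{\Theta(1/\epsilon)}$ & $2^{\Theta(1/\sqrt\epsilon)}$\\\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
Consider two-player zero-sum Bayesian games with two pure actions per player, payoffs in $[-1,1]$, and a known prior. As $\epsilon\to0$, in the worst case over priors, a randomized algorithm needs $2^{\Theta(1/\epsilon)}$ payoff queries for each of the following tasks:
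\begin{enumerate}\renewcommand\labelenumi{{\rm(\alph{enumi})}}
\item given a player and its type, draw an action so that the induced behavioral strategies form an $\epsilon$-BNE;
\item estimate the value within $\epsilon$, with probability at least $3/4$.
\end{enumerate}
\end{corollary}

\begin{remark}
The algorithm of \cite{ZCH} outputs a whole table and uses no shared seed, so its task differs from that of Definition~\ref{def_prot}. The games in Theorem~\ref{thm_low} are piecewise constant in the types, and classes with more regularity in the types may be easier. We have not optimized the constants.
\end{remark}

\section{Technical details of the algorithms}\label{sec_alg}

In this section $\mu>0$. Section~\ref{sec_ana} reduces the general case to this one. Along a segment of $\X_l$, the slope of $f_l$ stays in $[-L,L]$ and grows at rate at least $\mu$. Hence $\X_l$ has diameter at most $2L/\mu$. We translate so that $0\in\X_l$, and subtract $f_{l,i}(0,0,\theta)$ from $f_{l,i}$, which leaves the gap unchanged. Then
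\begin{equation}\label{eq_norm}
\|x_l\|\le2L/\mu\quad(x_l\in\X_l),\qquad |f_{l,i}|\le4L^2/\mu.
\end{equation}
An average of local numbers in $[-V,V]$ is computed with error $V2^{-b}$ in $O(b)$ broadcast steps. A subnetwork can therefore run Lemma~\ref{lem_solver} on a convex average of local functions bounded by $V$, in $\poly(m,\log\frac1\tau)$ broadcast steps. All its agents obtain the same answer.

\subsection{Sampled fictitious play}
Let $\Lambda(P)\le\Lambda<\infty$, fix a finite nonnegative Borel version of $w$, and put $g_l=f_l-\frac\mu2\|x_l\|^2$. Algorithm~\ref{alg1} follows the idea of randomized fictitious play for matrix games \cite{GK95}. Each agent keeps its own share of the accumulated loss, as a function of the type, and the shares are combined only at sampled types.

\begin{algorithm}[h]
\caption{Sampled fictitious play, run separately by each subnetwork}\label{alg1}
\begin{algorithmic}
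\STATE \textbf{Sampling}: Draw independent $\theta^1,\dots,\theta^K\sim P_1\otimes P_2$ from the seed.
\STATE \textbf{Update}: For $k=1,\dots,K$ and both $l$, compute $a_l^k=\sigma_l^k(\theta_l^k)$. Here $\sigma_l^1=0$. For $k>1$, $\sigma_l^k(\theta_l)$ is the output of Lemma~\ref{lem_solver} for $\sum_{j<k}\varphi_l^j(\cdot,\theta_l)$, where
\[
\varphi_l^j(x,\theta_l)=w(\theta_l,\theta_{-l}^j)\,g_l(x,a_{-l}^j,\theta_l,\theta_{-l}^j)+\tfrac\mu2\|x\|^2,
\]
with $\tau=K^{-2}$ and $V=\sum_{j<k}(6w(\theta_l,\theta_{-l}^j)+2)L^2/\mu$.
\STATE \textbf{Play}: At its realized type, $\Xi_l$ computes and plays $\bar\sigma_l(\theta_l)=\frac1K\sum_{k=1}^K\sigma_l^k(\theta_l)$.
\end{algorithmic}
\end{algorithm}

The algorithm calls Lemma~\ref{lem_solver} at most $3K$ times. The next lemma is proved in Appendix~\ref{ap_fp}.

\begin{lemma}\label{lem_fp}
For $K\ge2$, the pair $\bar\sigma$ defined by either subnetwork's run satisfies
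\[
\E\Gap(\bar\sigma)\le\frac{Cm\Lambda L^2\ln K}{\mu K}.
\]
\end{lemma}

\subsection{Progressive hedging on demand}
Now let $P$ be arbitrary. In $L^2(P;\R^m)$, the map
\[
\Pi z=\big(\E[z_1\mid\theta_1],\ \E[z_2\mid\theta_2]\big)
\]
is the orthogonal projection onto the pairs whose $l$-th block depends only on $\theta_l$. Put $\rho_k=\mu k/3$. For $y\in\R^m$, let $J_k(y,\theta)$ be the unique saddle point on $\X_1\times\X_2$ of
\begin{equation}\label{eq_prox}
f_1(x_1,x_2,\theta)+\tfrac{\rho_k}2\|x_1-y_1\|^2-\tfrac{\rho_k}2\|x_2-y_2\|^2.
\end{equation}
Starting from $\sigma^0=\lambda^0=0$, define functions of $\theta$ by
\begin{equation}\label{eq_ph}
y^k=\sigma^{k-1}-\frac{\lambda^{k-1}}{\rho_k},\quad z^k(\theta)=J_k(y^k(\theta),\theta),\quad \sigma^k=\Pi z^k,\quad \lambda^k=\lambda^{k-1}+\rho_k(z^k-\sigma^k),
\end{equation}
and let $\bar z=\sum_{k\le K}\rho_kz^k/\sum_{k\le K}\rho_k$. This is progressive hedging \cite{RW91,RS19}, with growing penalties as in accelerated primal-dual methods \cite{CP16}. Appendix~\ref{ap_ph} adapts their analysis to prove the following bound.

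\begin{lemma}\label{lem_ph}
$\Gap(\Pi\bar z)\le9L^2/(\mu K^2)$.
\end{lemma}

It remains to evaluate $\Pi\bar z$ at one type. Put $\varrho=9KL/\mu$. A \emph{$\delta$-evaluator} of $u\in L^2(P;\R^m)$ is a routine that a subnetwork runs on a commonly known pair $\theta$, with fresh shared randomness, and whose output satisfies $\E\|\hat u(\theta)-u(\theta)\|^2\le\delta^2\varrho^2$ when $\theta\sim P$. Conditional expectations are estimated by multilevel Monte Carlo \cite{Hei98,Gil08}. As for other repeatedly nested expectations \cite{SW23}, each nesting then costs only a constant factor. The next lemma is proved in Appendix~\ref{ap_ev}.

\begin{lemma}\label{lem_ev}
For $0<\delta\le1$, the function $\Pi\bar z$ has a $\delta$-evaluator that takes at most $m^CC^K\delta^{-3}$ broadcast steps and uses only $\theta_l$ to compute its $l$-th block.
\end{lemma}

\begin{algorithm}[h]
\caption{Progressive hedging on demand, run by $\Xi_l$}\label{alg2}
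\begin{algorithmic}
\STATE \textbf{Evaluation}: At the realized type $\theta_l$, compute block $l$ of the evaluator of Lemma~\ref{lem_ev} with $\delta=K^{-3}$.
\STATE \textbf{Play}: Play the point of $\X_l$ nearest to the result.
\end{algorithmic}
\end{algorithm}

\section{Construction of hard games}\label{sec_hard}

\subsection{Reduction step}
A \emph{base game} has finitely many types, action sets $[-1,1]$, and cost $h=(h_1+h_2)/2$ for side 1. Alice holds $h_1$ and Bob holds $h_2$, and both are affine and 4-Lipschitz in each action. We write $\Phi_h$ and $\val_h$ for its expected cost and its value. A randomized strategy of side 1 is \emph{$\eta$-optimal} if its mean $\bar x$ satisfies $\sup_y\Phi_h(\bar x,y)\le\val_h+\eta$.

\begin{lemma}\label{lem_red}
Let $H\ge1$, and fix a finite prior $P^0$. There are intervals $\X_1=\X_2$ of length at most $D$ and a prior $P$ on $[0,1]^2$, with uniform marginals, bounded density and $\Lambda(P)=\Lambda(P^0)$, such that the following holds. If there is an $\epsilon$-protocol with $T$ rounds for $n_1=n_2=2$, then in every base game with prior $P^0$, Alice and Bob can draw the action of a $(20/H)$-optimal strategy at any given type, using shared randomness and $8T$ bits.
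\end{lemma}

\begin{proof}
Replace each type by an interval whose length is its marginal probability. Spread the mass of each type pair uniformly over the product of the two intervals. This defines $P$ and preserves $\Lambda$.

Let $D'=\min\{D,L/\mu\}$, $\X_l=[-D'/2,D'/2]$ and $r=\epsilon H/(2L)$. Then $r\le D'/2$ and $\mu r^2\le\epsilon/4$. Write $[x]$ for the point of $[-r,r]$ nearest to $x$, and set
\[
f_{1,i}=-f_{2,i}=\frac{Lr}8\,h_i\Big(\frac{[x_1]}r,\frac{[x_2]}r,\theta\Big)+\frac L2\big(|x_1-[x_1]|-|x_2-[x_2]|\big)+\frac\mu2(x_1^2-x_2^2).
\]
The sum of the first two terms is piecewise affine in $x_1$, with nondecreasing slopes in $[-L/2,L/2]$. The same holds for its negative in $x_2$. The last term is $L/2$-Lipschitz in each action, so Assumption~\ref{ass} holds.

Given a base type, Alice and Bob draw $\theta$ from $P$ conditioned on $\theta_1$ lying in its interval. Alice simulates $v_1^1,v_2^1$ and Bob simulates $v_1^2,v_2^2$, at a cost of 8 bits per round. They output $[\sigma_1^\omega(\theta_1)]/r$, whose mean we call $\bar x$. For every base strategy $y$,
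\[
\frac{Lr}8\Phi_h(\bar x,y)-\frac{\mu r^2}2\le\E_\omega\Phi(\sigma_1^\omega,ry)\le\val+\epsilon.
\]
Side 1 can play $r$ times an optimal base strategy, so $\val\le\frac{Lr}8\val_h+\frac{\mu r^2}2$. Hence $\Phi_h(\bar x,y)-\val_h\le8(\epsilon+\mu r^2)/(Lr)\le20/H$.
\end{proof}

\subsection{Hiding step}\label{sec_hide}
We now hide a sign $s\in\{\pm1\}$ at the end of a circuit of depth $n$. Its gates are orthogonal maps that carry sign vectors to sign vectors. This property will let a game recover $s$ at accuracy of order $1/n$. In this subsection and the next, $n$ is large, $N=2^n$, $g=\lfloor n/100\rfloor$, and $o(1)$ refers to $n\to\infty$.

Take $n$ layers of $N$ \emph{gates}, each with four input ports and four output ports. For $j<n$, match the output ports of layer $j$ with the input ports of layer $j+1$, and call the matched pairs \emph{inner wires}. Attach a \emph{source wire} to each input port of layer 1 and a \emph{sink wire} to each output port of layer $n$. All wires point from the sources towards the sinks.

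A few inner wires will be declared \emph{cut}. The other inner wires form a graph $\mathcal W$ on the gates, in which paths and cycles ignore directions. A set $W$ of gates is \emph{closed} if it contains every path of $\mathcal W$ of length at most $g$ whose ends are in $W$. Intersections of closed sets are closed, so every set has a closure. Closures of this kind appear in lower bounds for convex relaxations \cite{BCK}. We fix a wiring with the following properties, which is constructed in Appendix~\ref{ap_graph}.

\begin{lemma}\label{lem_graph}
The matchings and at most $\sqrt N$ cut wires can be chosen so that
\begin{enumerate}\renewcommand\labelenumi{{\rm(\alph{enumi})}}
\item $\mathcal W$ has no cycle of length at most $n/10$;
\item the closure of any $t$ gates has at most $nt$ gates, provided that $nt\le2^{n/8}$.
\end{enumerate}
\end{lemma}

Let $Q=\frac12\mathbf 1\mathbf 1^T-I_4$, which is an orthogonal matrix. Independently for each gate, put on its input ports a uniformly random $p\in\{\pm1\}^4$ with $p_1p_2p_3p_4=1$, and put $Qp$ on its output ports. We have $Qp=p$ if $p=\pm\mathbf 1$, and $Qp=-p$ otherwise, so all eight values are signs. We call them the \emph{state} of the gate. Since $\E pp^T=I_4$, the state has two properties:
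\begin{itemize}
\item[(G1)] its law is invariant under negation of all eight values;
\item[(G2)] the product of the values at two distinct ports has mean in $[-\frac12,\frac12]$.
\end{itemize}
Give the free end of every source wire the value $1$, and the free end of every sink wire the value $s$. Each wire $e$ now has a tail value $p_e^-$ and a head value $p_e^+$. Let $\mathcal E$ be the set of all wires that are not cut. For $e\in\mathcal E$ put $\zeta_e=p_e^-p_e^+$, and let $\Pr_s$ be the law of $\zeta$. Appendix~\ref{ap_mix} shows that a small set of these signs says almost nothing about $s$.

\begin{lemma}\label{lem_mix}
Uniformly over $F\subseteq\mathcal E$ with $|F|\le2^{n/4000}$ and over all values of $\zeta_F$, we have $\Pr_+[\zeta_F]=(1+o(1))\Pr_-[\zeta_F]$.
\end{lemma}

Next we split the signs between Alice and Bob. Let $\kappa=1000$, and define
\[
\chi(a,b)=(-1)^{a_1+b_1+\sum_{i=2}^\kappa a_ib_i},\qquad a,b\in\{0,1\}^\kappa.
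\]
As a matrix, $\chi$ has zero row and column sums and spectral norm $2^{(\kappa+1)/2}$. Set $\len(e)=1$ for inner wires and $\len(e)=g$ for source and sink wires, and let $\len(S)=\sum_{e\in S}\len(e)$. For each $e\in\mathcal E$, Alice holds a string $a_e$ and Bob holds a string $b_e$, each made of $\len(e)$ blocks of $\kappa$ bits. Let $\chi_e$ be the product of $\chi$ over the corresponding pairs of blocks.

Define a law $\nu_s$ on the inputs $(a,b)$ as follows. Draw $\zeta$ from $\Pr_s$. Then, independently for each $e$, draw $(a_e,b_e)$ uniformly subject to $\chi_e=\zeta_e$. The next lemma is proved in Appendix~\ref{ap_rect}.

\begin{lemma}\label{lem_rect}
Let $t_0=\lfloor2^{n/5000}\rfloor$. Every rectangle satisfies $\nu_+(A\times B)\le2\nu_-(A\times B)+2^{-t_0}$.
\end{lemma}

Suppose that a randomized protocol with $T$ bits outputs $s$ with probability at least $3/4$ under each $\nu_s$. Sum Lemma~\ref{lem_rect} over the rectangles with answer $+1$, and average over the seed. This gives $\frac34\le\frac12+2^{T+1-t_0}$, and so
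\begin{equation}\label{eq_cc}
T\ge t_0-3.
\end{equation}

\subsection{Embedding step}\label{sec_embed}
We write the circuit as a sparse linear system, as is done for quantum circuits in \cite{HHL}. Every wire $e$, cut or not, has a tail variable $x_e^-$ and a head variable $x_e^+$. The equations are the following.
\begin{enumerate}
\item For each source wire, $x_e^-=1$.
\item For each gate, the four equations $(x_e^-)_{e\text{ leaving}}=Q\,(x_e^+)_{e\text{ entering}}$.
\item For each $e\in\mathcal E$, a chain of $\len(e)$ stages that leads from $x_e^-$ to $x_e^+$ through new variables. There is one stage for each pair $(a',b')$ of blocks of $(a_e,b_e)$. The stage from $u$ to $u'$ has new variables $u_\alpha$, $\alpha\in\{0,1\}^\kappa$, and equations
\[
u_\alpha=\mathbf 1_{\{\alpha=a'\}}\,u\quad\text{for all }\alpha,\qquad u'=\sum_\alpha\chi(\alpha,b')\,u_\alpha.
\]
\end{enumerate}
Bob owns the last equation of each stage, and Alice owns all other equations. Let $\res(x)$ be the sum of the absolute residuals of all equations.

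\begin{lemma}\label{lem_transport}
Let $(a,b)$ be in the support of $\nu_s$. The system has a solution with entries in $[-1,1]$. Moreover, every $x$ with entries in $[-1,1]$ satisfies
\[
s\sum_{e\text{ sink}}x_e^+\ge4N-2\sqrt N-\res(x).
\]
\end{lemma}

\begin{proof}
Fix gate states that generate $(a,b)$. The choice $x_e^\pm=p_e^\pm$ extends along the stages to a solution with entries in $\{0,\pm1\}$.

For general $x$, we follow the sum of the products $p_e^\pm x_e^\pm$ over a cross-section of $4N$ wire ends, moving from the sources to the sinks. At the tails of the sources, the sum is at least $4N$ minus the residuals of the source equations.

Across a gate, orthogonality gives
\[
\ip{p_{\rm out}}{x_{\rm out}}-\ip{p_{\rm in}}{x_{\rm in}}=\ip{p_{\rm out}}{x_{\rm out}-Qx_{\rm in}},
\]
so the sum falls by at most the residuals of that gate. In a stage, $|u'-\chi(a',b')u|$ is at most the total residual of the stage. Along $e\in\mathcal E$, the change $|p_e^+x_e^+-p_e^-x_e^-|=|x_e^+-\zeta_ex_e^-|$ is therefore at most the total residual of its chain. Along a cut wire, the change is at most 2. Each equation has been used once, and the final sum is $s\sum_{e\text{ sink}}x_e^+$.
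\end{proof}

Let $\mathcal P$ be the set of pairs $(u,j)$ such that variable $u$ appears in equation $j$ as written above, possibly with coefficient zero. This set does not depend on $(a,b)$, and $|\mathcal P|\le C_1nN$ for an absolute constant $C_1$. Write equation $j$ as $\sum_uc_{ju}x_u=c_j$, with all coefficients in $[-1,1]$, and let $d_j$ be the number of variables that appear in it.

In the \emph{circuit game}, the type of side 1 is a variable and the type of side 2 is an equation. The prior $P^0$ is uniform on $\mathcal P$, and
\[
h(x_1,x_2,u,j)=x_2\big(c_{ju}x_1-c_j/d_j\big).
\]
The owner of equation $j$ has local cost $2h$ there, and the other party has local cost 0. This is a base game, and
\begin{equation}\label{eq_circ}
\sup_y\Phi_h(x,y)=\frac{\res(x)}{|\mathcal P|},\qquad\val_h=0,\qquad\Lambda(P^0)\le|\mathcal P|\le4^n.
\end{equation}
The bound on $\Lambda(P^0)$ holds because each pair contributes $P^0(u,j)^2/(P_1^0(u)P_2^0(j))\le1$.

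\section{Complexity analysis}\label{sec_ana}

\begin{proof}[Proof of Theorem~\ref{thm_up}]
Translate so that $0\in\X_l$. Suppose first that $\mu<\epsilon/D^2$, so that $H=LD/\epsilon$. Add $\frac{\epsilon}{4D^2}(\|x_l\|^2-\|x_{-l}\|^2)$ to each $f_{l,i}$. This changes every gap by at most $\epsilon/2$. The new game satisfies Assumption~\ref{ass} with $L'=2L$ and $\mu'=\epsilon/(2D^2)$, and $L'/\sqrt{\mu'\epsilon/2}=4H$. It therefore suffices to prove the bound for $\mu>0$ with $H=L/\sqrt{\mu\epsilon}$.

The two subnetworks may round differently, so their runs may define different pairs $\sigma$ and $\sigma'$. Since $\sup\Phi(\sigma_1',\cdot)\ge\val\ge\inf\Phi(\cdot,\sigma_2)$, we have
\[
\Gap(\sigma_1,\sigma_2')\le\Gap(\sigma)+\Gap(\sigma').
\]
Hence it is enough that each run has expected gap at most $\epsilon/2$.

If $\Lambda<\infty$, Lemma~\ref{lem_fp} shows that Algorithm~\ref{alg1} achieves this with $K=\lceil Cm\Lambda H^2\log(m\Lambda H)\rceil$. It takes $3K\poly(m,\log K)\le m^C\Lambda H^2\log^C(\Lambda H)$ broadcast steps.

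For Algorithm~\ref{alg2}, note that the gap is $\sqrt2L$-Lipschitz in $L^2$, and that projecting onto $\X_l$ does not increase the error. By Lemmas~\ref{lem_ph} and~\ref{lem_ev}, the expected gap is at most
\[
\frac{9L^2}{\mu K^2}+\frac{\sqrt2L\varrho}{K^3}\le\frac{22L^2}{\mu K^2}.
\]
This is at most $\epsilon/2$ for $K=\lceil7H\rceil$, and the run takes $m^C2^{CH}$ broadcast steps. We use the cheaper algorithm and spend $\bar n^2\mathcal R$ rounds on each step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_low}]
We first treat independent types. Let $N=\lfloor H^2/6400\rfloor$. Side 1 has one type, and side 2 has a uniform type $j\in\{1,\dots,N\}$. For $a,b\in\{\pm1\}^N$, put
\[
h_1=\frac{1+x_1}2\Big(a_jx_2-\frac12\Big),\qquad h_2=\frac{1+x_1}2\Big(b_jx_2-\frac12\Big).
\]
Let $q$ be the fraction of agreements, and let $p=(1+\bar x)/2$. Then $\sup_y\Phi_h(\bar x,y)=p(q-\frac12)$ and $\val_h=\min\{0,q-\frac12\}$. Since $20/H\le1/(4\sqrt N)$, a $(20/H)$-optimal strategy has $p\le\frac14$ when $q\ge\frac12+N^{-1/2}$, and $p\ge\frac34$ when $q\le\frac12-N^{-1/2}$. Alice draws its action $x$ and announces the second case with probability $(1+x)/2$. Lemmas~\ref{lem_red} and~\ref{lem_ghd} give $T\ge cH^2$, for a prior with $\Lambda(P)=1$.

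We next treat dependent types. Let $n=\lfloor\min\{H/(20C_1),\frac12\log\Lambda\}\rfloor$. If $n$ is below the absolute threshold needed in Section~\ref{sec_hard}, then $\min\{\Lambda,2^H\}$ is bounded and the first part suffices. Otherwise, apply Lemma~\ref{lem_red} to the circuit games, whose prior has $\Lambda(P^0)\le4^n\le\Lambda$. By \eqref{eq_circ}, the resulting mean strategy satisfies $\res(\bar x)\le20|\mathcal P|/H\le N$. Lemma~\ref{lem_transport} then gives
\[
\frac s{4N}\sum_{e\text{ sink}}\bar x_e^+\ge\frac12.
\]
Alice and Bob choose a sink wire $e$ uniformly and draw the action $x$ at the type $x_e^+$. Alice announces $+1$ with probability $(1+x)/2$, and $-1$ otherwise. She announces $s$ with probability at least $3/4$. By \eqref{eq_cc}, $8T\ge t_0-3$, and so $T\ge c\min\{\Lambda,2^H\}^c$. We take whichever of the two priors gives the larger bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
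Identify the pure actions with $\pm1$ and the mixed actions with their means. Then $L=1$, $D=2$ and $\mu=0$. Run Algorithm~\ref{alg2} on the regularized game, with one agent per side. It evaluates the cost $2^{O(1/\epsilon)}$ times, and each evaluation takes four queries. The gap is convex, so the mean strategies form an $\epsilon$-BNE. This solves (a). For (b), use accuracy $\epsilon/2$ and average the payoffs of $O(\epsilon^{-2})$ independent plays. This works because $|\Phi(\sigma)-\val|\le\Gap(\sigma)$.

For the lower bounds, use the circuit game with cost $h/2$ and $n=\lfloor c/\epsilon\rfloor$. Each payoff is known to one party and lies in a fixed finite set, so a query is simulated with $O(1)$ bits. In (a), the strategy of side 1 is $4\epsilon$-optimal for $h$. It reveals $s$ as in the proof of Theorem~\ref{thm_low}.

For (b), add the equation $x_e^+=1$ for every sink wire before forming the game. If $s=1$, the value is still 0. If $s=-1$, Lemma~\ref{lem_transport} shows that the total residual is always at least $8N-2\sqrt N$, so the value is $\Omega(1/n)$. For small $c$, an estimate within $\epsilon$ reveals $s$. In both cases \eqref{eq_cc} applies.
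\end{proof}

\section{Conclusion}\label{sec_con}

With a public prior and shared randomness, convex Lipschitz subnetwork zero-sum games can be played near equilibrium with an amount of communication that does not depend on the type spaces. That amount is nearly quadratic in $H$ when $\Lambda$ is bounded. In the worst case it grows as a power of $\Lambda$ until it saturates at $2^{\Theta(H)}$. The exact power of $\Lambda$ and the optimal dependence on the action dimensions and on the network remain open.

\appendix

\section{Proof of Lemma~\ref{lem_fp}}\label{ap_fp}

Fix $l$, and let $\theta_l\sim P_l$ be independent of the samples. We suppress $\theta_l$ in the notation. Put
\[
u_l^k(x)=\int f_l(x,\sigma_{-l}^k(\theta_{-l}),\theta_l,\theta_{-l})\,P(d\theta_{-l}\mid\theta_l),\qquad U_l=\sum_{k\le K}u_l^k,\qquad S_l=\sum_{k\le K}\varphi_l^k,\qquad M_l=S_l-U_l.
\]
The strategy $\sigma_{-l}^k$ depends only on $\theta^1,\dots,\theta^{k-1}$, and $w(\theta_l,\cdot)$ is the conditional density of $\theta_{-l}$. Hence $u_l^k(x)$ is the expectation of $\varphi_l^k(x)$ given $\theta_l,\theta^1,\dots,\theta^{k-1}$. Since $\Phi$ is convex-concave,
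\begin{equation}\label{eq_a1}
K\,\E\Gap(\bar\sigma)\le-\sum_l\E\min_xU_l(x).
\end{equation}
By \eqref{eq_norm}, $\varphi_l^k$ is $\mu$-strongly convex and $Z_k$-Lipschitz, where $Z_k=3Lw(\theta_l,\theta_{-l}^k)+2L$. We have $\E Z_k=5L$ and $\E Z_k^2\le25\Lambda L^2$.

\emph{Regret on the samples.} Let $x_l^1=0$, and let $x_l^k$ be the exact minimizer of $\sum_{j<k}\varphi_l^j$ for $k>1$. Strong convexity gives
\[
\tfrac{\mu k}2\|x_l^k-x_l^{k+1}\|^2\le\varphi_l^k(x_l^k)-\varphi_l^k(x_l^{k+1})\le Z_k\|x_l^k-x_l^{k+1}\|,
\]
so the middle term is at most $2Z_k^2/(\mu k)$. Induction on $K$ gives the be-the-leader inequality $\sum_k\varphi_l^k(x_l^{k+1})\le\min S_l$ of \cite{KV05}. For $k>1$, the solver ensures $\|\sigma_l^k-x_l^k\|^2\le2\tau V/(\mu(k-1))$, and $\E V=8(k-1)L^2/\mu$. Thus $\E\|\sigma_l^k-x_l^k\|\le4L/(\mu K)$. Since $u_l^k$ is $L$-Lipschitz and $\E u_l^k(x_l^k)=\E\varphi_l^k(x_l^k)$,
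\[
\E\sum_ku_l^k(\sigma_l^k)\le\E\min S_l+B,\qquad B=54\Lambda L^2(1+\ln K)/\mu.
\]
The left sides for $l=1,2$ add up to zero, by the zero-sum condition. Now put $x_l^*=\sigma_l^*(\theta_l)$. Then $\E S_1(x_1^*)=\sum_k\E\Phi(\sigma_1^*,\sigma_2^k)\le K\val$, and likewise $\E S_2(x_2^*)\le-K\val$. Therefore
\begin{equation}\label{eq_a2}
\sum_l\E\min S_l\ge-2B,\qquad\sum_l\E S_l(x_l^*)\le0.
\end{equation}

\emph{From the samples to the prior.} Strong convexity at the midpoint of $x$ and $x_l^*$ gives
\[
S_l(x)\ge2\min S_l-S_l(x_l^*)+\tfrac{\mu K}4\|x-x_l^*\|^2.
\]
Insert this in $U_l=S_l-M_l$, and use \eqref{eq_a1}, \eqref{eq_a2} and $\E M_l(x_l^*)=0$. We obtain
\begin{equation}\label{eq_a3}
K\,\E\Gap(\bar\sigma)\le4B+\sum_l\E\sup_x\Big[M_l(x)-M_l(x_l^*)-\tfrac{\mu K}4\|x-x_l^*\|^2\Big].
\end{equation}
Take a net of $\X_l$ with mesh $d=L/(\mu K)$ and at most $(1+4K)^m$ points. Let $Y$ be the maximum of $|M_l(x)-M_l(x_l^*)|/\|x-x_l^*\|$ over the net, with $0/0=0$. Given $\theta_l$, these ratios, without the absolute values, are martingales with increments bounded by $Z_k+L$. Lemma~\ref{lem_mart} gives $\E Y^2\le CmK\Lambda L^2\ln K$.

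The function $M_l$ is Lipschitz with constant $Z=\sum_k(Z_k+L)$, and $Y\le Z$. Passing to the nearest net point, the bracket in \eqref{eq_a3} is at most
\[
Y\|x-x_l^*\|-\tfrac{\mu K}4\|x-x_l^*\|^2+2dZ\le\frac{Y^2}{\mu K}+2dZ.
\]
Since $\E[2dZ]=12L^2/\mu$, the right side of \eqref{eq_a3} is at most $Cm\Lambda L^2\ln K/\mu$. \qed

\section{Proof of Lemma~\ref{lem_ph}}\label{ap_ph}

Let $z=J_k(y,\theta)$ and $u\in\X_1\times\X_2$. Adding the optimality conditions of the two blocks in \eqref{eq_prox} gives
\begin{equation}\label{eq_b1}
f_1(z_1,u_2,\theta)-f_1(u_1,z_2,\theta)+\tfrac\mu2\|u-z\|^2\le\rho_k\ip{z-y}{u-z}.
\end{equation}
Write \eqref{eq_b1} for two points $y,y'$, each tested at the other's saddle point, and add. This shows that $J_k(\cdot,\theta)$ is nonexpansive.

Now let $u$ be a pair of strategies, and put $\Gamma(z)=\E[f_1(z_1,u_2,\theta)-f_1(u_1,z_2,\theta)]$. On functions with values in $\X_1\times\X_2$, the functional $\Gamma$ is convex and $\sqrt2L$-Lipschitz. By \eqref{eq_ph},
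\[
\Pi\lambda^k=0,\qquad\rho_k(z^k-y^k)=\lambda^k+\rho_k(\sigma^k-\sigma^{k-1}),\qquad\|u-\sigma^k\|\le\|u-z^k\|.
\]
Fix $\lambda$ with $\Pi\lambda=0$, and integrate \eqref{eq_b1}. Orthogonality yields
\[
\rho_k\big[\Gamma(z^k)+\ip\lambda{z^k}\big]\le\ip{\lambda-\lambda^k}{\lambda^k-\lambda^{k-1}}+\rho_k^2\ip{u-\sigma^k}{\sigma^k-\sigma^{k-1}}-\tfrac{\mu\rho_k}2\|u-\sigma^k\|^2.
\]
We have $2\ip{a-b}{b-c}\le\|a-c\|^2-\|a-b\|^2$ and $\rho_k(\rho_k+\mu)\ge\rho_{k+1}^2$. Hence the right side is at most $\Delta_{k-1}-\Delta_k$, where
\[
\Delta_k=\tfrac12\|\lambda-\lambda^k\|^2+\tfrac12\rho_{k+1}^2\|u-\sigma^k\|^2.
\]
Choose $\lambda$ of norm $\sqrt2L$ in the direction of $\bar z-\Pi\bar z$, or $\lambda=0$ if this vector vanishes. Then $\Gamma(\Pi\bar z)\le\Gamma(\bar z)+\ip\lambda{\bar z}$, and $\Delta_0\le13L^2/9$ by \eqref{eq_norm}. Summing over $k$ and using convexity,
\[
\Gamma(\Pi\bar z)\le\frac{13L^2/9}{\mu K(K+1)/6}\le\frac{9L^2}{\mu K^2}.
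\]
The supremum of the left side over $u$ is $\Gap(\Pi\bar z)$. \qed

\section{Proof of Lemma~\ref{lem_ev}}\label{ap_ev}

Say that $u$ has \emph{price} $A$ if, for every $\delta\in(0,1]$, it has a $\delta$-evaluator that always takes at most $A\delta^{-3}$ broadcast steps. We establish three rules.

\emph{Linear combinations.} If $u^i$ has price $A_i$, then $\sum_i\alpha_iu^i$ has price $a^3\sum_iA_i$, where $a=\max\{1,\sum_i|\alpha_i|\}$. To see this, evaluate each $u^i$ with accuracy $\delta/a$.

\emph{Saddle points.} Suppose that $y$ has price $A$ and $\|y(\theta)\|\le\varrho$ almost surely. Then, for $k\le K$, the function $J_k(y(\theta),\theta)$ has price $8A+\poly(m,K)$. Indeed, evaluate $y$ with accuracy $\delta/2$, and project the result onto the ball of radius $\varrho$. Since $J_k$ is nonexpansive, it remains to find the saddle point of \eqref{eq_prox} within distance $\delta\varrho/2$.

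The function \eqref{eq_prox} is an average of local functions bounded by $V=CK\mu\varrho^2$. The first block of its saddle point minimizes its maximum over $x_2$. This maximum is $\mu$-strongly convex in $x_1$, and it can be evaluated by Lemma~\ref{lem_solver}. A second use of that lemma, with $\tau=c\delta^2/K$, finds the block within $\delta\varrho/4$. The other block is symmetric. The total is $\poly(m,\log(2K/\delta))\le\poly(m,K)\delta^{-3}$ steps.

\emph{Projection.} If $u$ has price $A$ and $\|u\|\le\varrho$, then $\Pi u$ has price $CA$. Let $\hat u^j$ be its $2^{-j}$-evaluator for $j\ge1$, and let $\hat u^0=0$. Let $J$ be the least integer with $2^{1-J}\le\delta$. To compute block $l$, draw for each $j=1,\dots,J$ a total of $9\cdot6^{J-j}$ independent pairs $\theta'$ from $P(\cdot\mid\theta_l)$. Average block $l$ of $\hat u^j(\theta')-\hat u^{j-1}(\theta')$ over these pairs, with fresh randomness in each call. Then add the $J$ averages. This procedure uses only $\theta_l$.

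If $\theta\sim P$, each $\theta'$ has law $P$. The conditional means telescope, so by Jensen's inequality the squared biases of the two blocks add up to at most $4^{-J}\varrho^2$. Since $\E\|\hat u^j-\hat u^{j-1}\|^2\le9\cdot4^{-j}\varrho^2$, the variances add up to at most $\sum_j4^{-j}6^{j-J}\varrho^2\le3\cdot4^{-J}\varrho^2$. The mean squared error is thus at most $\delta^2\varrho^2$. The number of steps is at most
\[
2\sum_{j=1}^J9\cdot6^{J-j}A\,(8^j+8^{j-1})\le81A\,8^J\le CA\delta^{-3}.
\]

We now apply the rules. By \eqref{eq_norm}, $z^k$ and $\sigma^k$ are bounded pointwise by $3L/\mu$, so $y^k$ is bounded pointwise by $3kL/\mu$. From \eqref{eq_ph}, $\Pi y^k=\sigma^{k-1}$. With $r_k=k/(k+1)$, it follows that
\[
y^1=0,\qquad y^{k+1}=r_k(y^k-z^k)+\Pi\big[(1+r_k)z^k-r_ky^k\big].
\]
For $k\le K$, both $y^k$ and the bracket are bounded by $\varrho$. By induction, $y^k$ and $z^k$ have price $C^k\poly(m,K)$. One more linear combination and one more projection give the claim for $\Pi\bar z$. \qed

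\section{Proof of Lemma~\ref{lem_graph}}\label{ap_graph}

Choose the matchings independently and uniformly. Any $t\le2N$ prescribed pairs of ports are all matched with probability at most $(2N)^{-t}$.

A cycle of length $t\ge2$ is described by a starting gate and, at each step, an exit port and the port at the far end. The expected number of such cycles is at most
\[
nN\cdot8^t\cdot(4N)^{t-1}\cdot4\cdot(2N)^{-t}=n16^t.
\]
The sum over $t\le n/10$ is $o(\sqrt N)$. So with probability $1-o(1)$, cutting one wire in each such cycle cuts at most $\sqrt N$ wires and gives (a).

Next consider connected subgraphs with $v\le2^{n/8}$ gates and $v-1+x$ wires, where $x=4+\lceil20v/n\rceil$. Describe a spanning tree by its root, the set of child ports at each gate in breadth-first order, and the far ends of these ports. Then list $x$ further pairs of ports. The expected number of such subgraphs is at most
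\[
nN\cdot2^{8v}(4N)^{v-1}(8v)^{2x}(2N)^{-(v-1+x)}\le nN\,2^{9v}\Big(\frac{32v^2}N\Big)^x\le n2^{-n-v},
\]
because $32v^2/N\le2^{-n/2}$. With probability $1-o(1)$, therefore, every connected subgraph on $v\le2^{n/8}$ gates has at most $v+3+20v/n$ wires. A connected subgraph of $\mathcal W$ is a tree or has $v>n/10$. Summing over components, every subgraph of $\mathcal W$ on $v\le2^{n/8}$ gates has at most $(1+50/n)v$ wires.

For (b), start from $t\ge1$ gates. While the current set is not closed, add a path of length at most $g$ whose ends are in the set and whose nonempty interior is outside it. Each step adds one more wire than gates. After $i\le3t+1$ steps there are $v\le t+ig\le nt$ gates and at least $v-t+i$ wires. Hence
\[
i-t\le\frac{50}n(t+ig)\le\frac t2+\frac i2,
\]
that is, $i\le3t$. The process thus stops within $3t$ steps, at a closed set of at most $nt$ gates. \qed

\section{Proof of Lemma~\ref{lem_mix}}\label{ap_mix}

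Let $r=\lfloor n/30\rfloor$, and let $\mathcal E_0\subset\mathcal E$ consist of the wires leaving layer $\lfloor n/2\rfloor$. We first show that
\begin{equation}\label{eq_e1}
\big|\E_s[\zeta_e\mid\zeta_F]\big|\le(5/7)^r|F|^{40}
\end{equation}
for all $e\in\mathcal E_0$, all $F\subseteq\mathcal E\setminus\{e\}$, and all values of $\zeta_F$ of positive probability. We use a recursion on a tree, as is usual in proofs of correlation decay \cite{Wei06}.

By Lemma~\ref{lem_graph}(a), the gates within distance $r$ of an end of $e$ induce a tree in $\mathcal W$. It avoids layers 1 and $n$. Root it at $e$, and condition further on the states of all gates at distance at least $r$ from $e$. It suffices to prove \eqref{eq_e1} under each such conditioning of positive probability.

For a gate $\gamma$ of the tree, let $\psi_\gamma$ be the mean of the value at its port towards $e$, given only the fixed states and the signs of $F$ in the subtree of $\gamma$. At distance $r$ we have $|\psi_\gamma|=1$. Since $e\notin F$, the two halves of the tree are independent. So the conditional mean of $\zeta_e$ is the product of the values of $\psi$ at the two ends of $e$.

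Let $\gamma$ be at distance less than $r$, and let $i$ range over its at most seven children that are joined to it by wires of $F$. Let $\zeta_i$ be the signs of these wires, $p_i$ the values at the corresponding ports of $\gamma$, and $p_0$ the value at its port towards $e$. Bayes' rule gives
\[
\psi_\gamma=\frac{\E\big[p_0\prod_i(1+\zeta_i\psi_ip_i)\big]}{\E\prod_i(1+\zeta_i\psi_ip_i)},
\]
where the expectations are over one unconditioned gate. Let $b_1\ge b_2$ be the two largest numbers among the $|\psi_i|$, with missing numbers taken as zero. We expand the products and use (G1) and (G2).

If $b_2\le2^{-10}b_1$, the numerator is at most $b_1/2+2^7b_2\le5b_1/8$ in absolute value, and the denominator is at least $1-2^7b_2\ge7/8$. Thus $|\psi_\gamma|\le5b_1/7$.

In every case, $|\psi_\gamma|\le2^8b_1$. This is trivial if $b_1\ge2^{-8}$. Otherwise, the numerator is at most $2^7b_1$ in absolute value and the denominator is at least $1/2$. So if $b_2>2^{-10}b_1$, then
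\[
|\psi_\gamma|^{1/40}\le2^{1/5}b_1^{1/40}\le\frac{2^{1/5}}{1+2^{-1/4}}\big(b_1^{1/40}+b_2^{1/40}\big)\le\frac23\big(b_1^{1/40}+b_2^{1/40}\big).
\]
In both cases, $|\psi_\gamma|^{1/40}\le(5/7)^{1/40}\sum_i|\psi_i|^{1/40}$. At most $|F|$ gates at distance $r$ are reached from an end of $e$ along wires of $F$. Iterating the inequality $r$ times proves \eqref{eq_e1}.

If $|F|\le2^{n/4000}$, then $(5/7)^r|F|^{41}=o(1)$. Reveal the signs on $F\setminus\mathcal E_0$ first, and then those on $F\cap\mathcal E_0$ one at a time. By \eqref{eq_e1},
\[
\Pr\nolimits_s[\zeta_F]=(1+o(1))\,2^{-|F\cap\mathcal E_0|}\Pr\nolimits_s[\zeta_{F\setminus\mathcal E_0}].
\]
The last probability does not depend on $s$. Indeed, negating $s$ and the states of all gates after layer $\lfloor n/2\rfloor$ preserves the law of the states and every sign outside $\mathcal E_0$. \qed

\section{Proof of Lemma~\ref{lem_rect}}\label{ap_rect}

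We split a rectangle into well-spread parts, following \cite{GLMWZ,GPW}. Those works need at least logarithmically many bits for every coordinate. Here the inner wires carry only $O(1)$ bits, and we compensate with the structure of $\mathcal W$.

For a set $W$ of gates, let $\mathcal E(W)$ consist of the wires of $\mathcal E$ that meet no gate outside $W$. A \emph{restriction of level $t$} is an assignment $\xi$ of the pairs $(a_e,b_e)$, $e\in\mathcal E(W)$, where $W$ is the closure of at most $2t$ gates. We claim that every rectangle $A\times B$ whose elements extend such a $\xi$ satisfies
\begin{equation}\label{eq_f1}
\nu_+(A\times B)\le2\nu_-(A\times B)+2^{t-t_0}\nu_+(\xi).
\end{equation}
The lemma is the case $t=0$. The claim is trivial for $t\ge t_0$, and we use downward induction on $t$. All $o(1)$ terms below are uniform.

Let $t<t_0$ and $F=\mathcal E(W)$, and assume that $\nu_+(\xi)>0$. By Lemma~\ref{lem_graph}(b), $|F|\le8|W|\le16nt_0\le2^{n/4000}$. The assignment $\xi$ determines $\zeta_F$, and $\nu_s(\xi)$ equals $\Pr_s[\zeta_F]$ times a factor that does not depend on $s$. By Lemma~\ref{lem_mix},
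\begin{equation}\label{eq_f2}
\nu_+(\xi)=(1+o(1))\,\nu_-(\xi).
\end{equation}

Regard $A$ and $B$ as sets of assignments on $\mathcal E\setminus F$. Call a nonempty set \emph{spread} if, for every $I\subseteq\mathcal E\setminus F$ with $\len(I)\ge g$, no value on $I$ is taken by more than a fraction $2^{-3\kappa\len(I)/4}$ of its elements. Start with $A_{\ge1}=A$. While $A_{\ge i}$ is nonempty and not spread, choose a violating set $I_i$ and value $\alpha_i$, and remove $A_i=\{a\in A_{\ge i}:a_{I_i}=\alpha_i\}$ to obtain $A_{\ge i+1}$. The remainder $A^\circ$ is spread or empty. Do the same for $B$. Then $A\times B$ is the disjoint union of $A^\circ\times B^\circ$, the sets $A_i\times B$, and the sets $A^\circ\times B_j$.

\emph{The spread part.} Suppose that $A^\circ\times B^\circ$ is nonempty, and let $u$ be its uniform measure. Given $\zeta$, the inputs outside $F$ have density $\prod_{e\notin F}(1+\zeta_e\chi_e)$ with respect to the uniform measure. Hence
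\begin{equation}\label{eq_f3}
\nu_s(A^\circ\times B^\circ)=\nu_s(\xi)\,u\sum_{S\subseteq\mathcal E\setminus F}\E_s\Big[\prod_{e\in S}\zeta_e\,\Big|\,\zeta_F\Big]\cdot\E_{A^\circ\times B^\circ}\Big[\prod_{e\in S}\chi_e\Big],
\end{equation}
where the last expectation is uniform. The empty set contributes 1.

Suppose that $S\ne\emptyset$ contributes. Every gate outside $W$ meets an even number of wires of $S$. Otherwise, negating its state would preserve $\zeta_F$ and flip the product of signs, and the first factor would vanish by (G1). Call two wires adjacent if they share a gate. Then every component of $S$ has $\len\ge g$. This is clear if the component contains a source wire, a sink wire or a cycle. Otherwise it is a tree whose leaves lie in $W$. A path between two leaves is not contained in $W$, because its wires are outside $F$. Since $W$ is closed, this path is longer than $g$.

In particular, $\len(S)\ge g$. The laws of $a_S$ on $A^\circ$ and of $b_S$ on $B^\circ$ therefore have squared Euclidean norm at most $2^{-3\kappa\len(S)/4}$. The matrix $\prod_{e\in S}\chi_e$ is a tensor power of $\chi$, with spectral norm $2^{(\kappa+1)\len(S)/2}$. So the second factor in \eqref{eq_f3} is at most $\beta^{\len(S)}$ in absolute value, where $\beta=2^{-249}$.

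Each wire has at most 14 neighbors. By walking around a spanning tree, there are at most $|\mathcal E|\,196^j$ connected sets of $j$ wires. Since $|\mathcal E|\le4(n+1)2^n$,
\[
\Sigma:=\sum_{\substack{S\text{ connected}\\ \len(S)\ge g}}\beta^{\len(S)}\le|\mathcal E|\,\beta^{g/2}\sum_{j\ge1}\big(196\sqrt\beta\big)^j=o(1).
\]
Splitting each $S$ into its components, the nonempty sets contribute at most $\exp(\Sigma)-1=o(1)$ in absolute value to the sum in \eqref{eq_f3}. Together with \eqref{eq_f2}, this gives $\nu_+(A^\circ\times B^\circ)\le2\nu_-(A^\circ\times B^\circ)$.

\emph{The removed parts.} Let $W_i$ be the closure of $W$ together with the gates that meet $I_i$. It is the closure of at most $2(t+\len(I_i))$ gates, and $\mathcal E(W_i)\supseteq F\cup I_i$. Split $A_i\times B$ according to the values of both inputs on $\mathcal E(W_i)$. Each piece is a rectangle within a restriction of level $t+\len(I_i)>t$. These restrictions are disjoint, and each implies $\xi$ and $a_{I_i}=\alpha_i$. Given $\xi$, Alice's input outside $F$ is uniform, because $\chi$ has zero row sums. The induction hypothesis therefore gives
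\[
\nu_+(A_i\times B)\le2\nu_-(A_i\times B)+2^{t-t_0}\nu_+(\xi)\,2^{-(\kappa-1)\len(I_i)}.
\]
Since $|A_i|/|A_{\ge i}|>2^{-3\kappa\len(I_i)/4}$ and $\len(I_i)\ge g$,
\[
\sum_i2^{-(\kappa-1)\len(I_i)}\le\beta^g\sum_i\frac{|A_i|}{|A_{\ge i}|}\le\beta^g\sum_{j=1}^{|A|}\frac1j\le\beta^g\big(1+\kappa g|\mathcal E|\big)=o(1).
\]
The sets $A^\circ\times B_j$ are treated in the same way, using the zero column sums. Adding the bounds for all parts proves \eqref{eq_f1} for large $n$. \qed

\end{document}
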